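# The Role of Depth in the Capacity of Dropout Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacking noisy layers is expected to make representations forget their inputs. Vera, Piantanida and Rey Vega measured what is remembered by the *information complexity* (IC) and the *encoder capacity*, and bounded the IC of a deep encoder by that of its individual layers. This paper determines how far depth can improve that bound in their model: $K$ layers of $m$ binary logistic units, each dropped with probability $q$. At depth $K=q^{-\theta m}$, the largest IC and the largest encoder capacity are both $\Theta(m)$ for $\theta<1/4$, $\Theta(\log m)$ for $\theta=1/4$, and bounded for $\theta>1/4$. In the last range we identify their common limit, a staircase function of $\theta$, away from its jumps. Bounds based on contraction coefficients detect no decay before $\theta=1$. Our upper bounds hold for arbitrary layers, and the matching lower bounds are attained by repeating one threshold layer. We also show that an exponentially deep encoder can keep $\log 2-O(q\log(1/q))$ nats per unit as $q\to0$. This loss has the same order as that of a single layer.

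## I. Introduction

Dropout [2] makes every layer of a network a noisy channel. Vera, Piantanida and Rey Vega [1] proposed to explain its regularizing effect through two quantities. The IC is the empirical mutual information between inputs and representations, and it governs the leading term of their generalization bound. The encoder capacity counts the inputs that can be told apart from their representations, and it dominates the IC.

For a deep encoder $X=U_0\to U_1\to\dots\to U_K$, they observe that the capacity decreases with depth, and conclude that stacking noisy layers promotes invariance [1, Remark 2]. Their quantitative statement is the per-layer bound

$$
I(X;U_K)\le\sum_{k=1}^K\lambda_k\, I(U_{k-1};U_k),\qquad \lambda_k\ge0,\quad\sum_k\lambda_k=1, \tag{1}
$$

which is also used in their experiments. The right side of (1) gives no credit for noise accumulated over many layers.

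### A. Focus and Related Work

We study the following question: *how deep must a dropout encoder be before its IC and its capacity are small for every choice of weights?*

The closest results for neural networks use strong data processing inequalities. He and Goldfeld [3] treat dropout, and Zhou et al. [4] treat neurons whose outputs are flipped. A dropout layer of width $m$ has contraction coefficient $1-q^m$, which gives $I(X;U_K)\le(1-q^m)^K\,m\log2$ for binary units. The contraction factor tends to one whenever $K=o(q^{-m})$. Schoenholz et al. [5] find that dropout limits signal propagation under random weights, whereas we allow all weights.

In information theory, Niesen, Fragouli and Tuninetti [6] studied cascades of channels joined by arbitrary relays. They showed that infinite cascades are limited by the zero-error capacity, and that the relevant block length is logarithmic in the number of hops. Dropout on a binary unit is a Z-channel. The fraction $1/4$ is the known limit for positive-rate codes against adversarial errors on this channel, and codes beyond that limit were studied in [7], [8]. An arbitrary relay can decode and re-encode such a code between two rounds of noise. A logistic layer has only one gate per unit, so any longer computation is itself exposed to dropout and takes up width.

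Storage with unreliable gates goes back to von Neumann [9] and Taylor [10]. Neural memories with exponentially many robust states appear in [11], [12]. These works make linear information at moderate depth plausible. To our knowledge, they give neither the optimal exponent of the depth nor the optimal order of the redundancy.

We use several known tools: expander codes [13], distance amplification [14], codes defined by power sums [15], [16], and the exponential-clock coupling behind the Poisson matching lemma [17]. The encoder capacity coincides with maximal leakage [18], whose relation to couplings is developed in [19].

### B. Contributions

- Theorem 1 bounds the capacity of a deep encoder with arbitrary layers by the size of a code for *one* dropout layer.
- Theorem 2, the main result, locates the critical depth at $q^{-m/4}$ and describes the IC and the capacity below, at and above it. Logistic layers reach the same critical exponent and the same limiting values as arbitrary layers.
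- Theorem 3 shows that (1) can be tight within a factor $1-O(q\log(1/q))$ up to depth $e^{q^2m}$. The construction has no auxiliary units.

Section II gives the definitions and Section III states the results. Section IV presents the building blocks of the constructions. Section V proves the theorems, and Section VI concludes. Supporting lemmas are proved in the Appendices.

### Notation and conventions

Logarithms are natural and $[N]=\{1,\dots,N\}$. For binary vectors, $|x|$ is the number of ones, $y\le x$ is the coordinatewise order, and $|x\setminus x'|$ counts the positions where $x$ is one and $x'$ is zero. The drop probability is $q\in(0,1)$, and $p=1-q$ is the parameter $p_{\rm out}$ of [1]. Unless stated otherwise, limits are taken as $m\to\infty$, and implied constants may depend on $q$ and $\theta$.

## II. Deep Dropout Encoders

### A. Basic Definitions

**Definition 1 (Dropout stack).** A dropout stack of width $m$ and depth $K$ is a Markov chain

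$$X=U_0\to V_1\to U_1\to\dots\to V_K\to U_K .$$

Here $V_k\in\{0,1\}^m$, and $U_k$ is obtained by setting each coordinate of $V_k$ to zero independently with probability $q$. We write $W$ for this dropout channel. The kernels from $U_{k-1}$ to $V_k$ are arbitrary. The stack is *logistic* if $X$ is a binary vector and the coordinates of $V_k$ are conditionally independent given $U_{k-1}$, with

$$\mathbb P(V_{k,i}=1\mid U_{k-1})=\sigma\big(b_{k,i}+\langle w_{k,i},U_{k-1}\rangle\big),\qquad \sigma(a)=1/(1+e^{-a}).$$

Each layer of a logistic stack is the dropout Restricted Boltzmann Machine encoder of [1, Sec. IV-B].

**Definition 2 (IC and encoder capacity [1]).** Let $\hat P_X$ be an empirical distribution with support $\mathcal A$. The IC of an encoder $Q$ is the mutual information $\mathcal I(\hat P_X;Q)$. Its capacity is

$$\mathcal C_e(\mathcal A,Q)=\log\sum_u\max_{x\in\mathcal A}Q(u|x).$$

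Let $\varepsilon$ be the least error probability in guessing a uniform element of $\mathcal A$ from its representation. By [1, Prop. 1],

$$\mathcal I(\hat P_X;Q)\le\mathcal C_e(\mathcal A,Q)=\log\big((1-\varepsilon)|\mathcal A|\big). \tag{2}$$

### B. Codes for Asymmetric Errors

Define

$$\Delta(x,x')=\max\{|x\setminus x'|,\,|x'\setminus x|\},\qquad \mathcal B_t(x)=\{y\le x:\ |x|-|y|\le t\}.$$

The *distance* of a code is the least value of $\Delta$ between distinct words. It exceeds the integer $t$ exactly when the balls $\mathcal B_t(x)$ around the codewords are disjoint. We need three code sizes:

- $M_{\rm d}(m,t)$ is the largest size of a code of length $m$ with distance greater than $t$.
- $M_{\rm e}(m,\varepsilon)$ is the largest size of a code of length $m$ with average error probability at most $\varepsilon$ over $W$.
- $M(\theta)$ is the largest size of a code of any length $N$ with distance greater than $\theta N$.

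**Lemma 1 (Plotkin bound, cf. [7]).** For $\gamma>0$, a code of length $N$ with distance at least $(1/4+\gamma)N$ has at most $(1+1/\gamma)^2$ words.

*Proof.* Split the code into at most $1+1/\gamma$ classes in which weights differ by at most $\gamma N$. The Hamming distance equals $2\Delta(x,x')-\big||x|-|x'|\big|$, so within a class it is at least $(1/2+\gamma)N$. The classical Plotkin bound gives at most $1+1/(2\gamma)$ words per class. ∎

Thus $M(\theta)$ is a finite, nonincreasing step function on $(1/4,\infty)$.

### C. Main Focus of this Work

Let $\mathcal I^\star(m,K)$ and $\mathcal C^\star(m,K)$ be the suprema of the IC and the capacity of $Q_{U_K|X}$, over all samples and all logistic stacks of width $m$ and depth $K$. Both are nonincreasing in $K$, and $\mathcal I^\star\le\mathcal C^\star\le m\log2$. Inequality (1) gives

$$\mathcal I^\star(m,K)\le m\,C_{\rm Z}(q),\qquad C_{\rm Z}(q)=\log\big(1+p\,q^{q/p}\big), \tag{3}$$

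where $C_{\rm Z}(q)$ is the Shannon capacity of the Z-channel.

For lower bounds we may use threshold units $\mathbb 1[b+\langle w,u\rangle\ge1]$ with integer parameters. Replacing them by logistic units with probabilities $\sigma(\lambda(b-\frac12+\langle w,u\rangle))$ changes the law of the stack by at most $mKe^{-\lambda/2}$ in total variation, and $\lambda$ can be taken arbitrarily large.

Each construction will provide a set $\mathcal A$ of inputs that can be recovered from $U_K$ with error probability $o(1)$. Fano's inequality then gives

$$\mathcal I^\star(m,K)\ge(1-o(1))\log|\mathcal A|-o(1). \tag{4}$$

## III. Bounds on the Capacity of Deep Encoders

### A. An Upper Bound for Arbitrary Layers

**Theorem 1 (Depth and one-layer codes).** For every dropout stack, every finite $\mathcal A$, every integer $t\ge0$ and every $\varepsilon\in(0,1)$, the capacity $\mathcal C_e=\mathcal C_e(\mathcal A,Q_{U_K|X})$ satisfies

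$$e^{\mathcal C_e}\le M_{\rm d}(m,t)+2^m\exp(-Kq^t/4), \tag{5}$$

$$e^{\mathcal C_e}\le M_{\rm e}(m,\varepsilon)+2^m\exp(-K\varepsilon/2). \tag{6}$$

The proof is in Section V-A.

**Remark 1.** For arbitrary layers and $K>2m$, the largest value of $e^{\mathcal C_e}$ lies between $\frac14M_{\rm e}(m,\frac1{4K})$ and $M_{\rm e}(m,\frac{2m}K)+1$. The upper bound is (6). For the lower bound, keep the better half of an optimal code, decode and re-encode at each layer, and apply (2).

### B. The Critical Depth

**Theorem 2 (Critical depth).** Fix $q\in(0,1)$ and $\theta>0$, and let $K=\lceil q^{-\theta m}\rceil$.

1. If $\theta<1/4$, then $\mathcal I^\star(m,K)$ and $\mathcal C^\star(m,K)$ are $\Theta(m)$.
2. If $\theta=1/4$, then both are $\Theta(\log m)$.
3. If $\theta>1/4$ and $M$ is continuous at $\theta$, then both converge to $\log M(\theta)$.

The upper bounds hold for all dropout stacks. The lower bounds are attained by logistic stacks with the same weights in every layer.

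The proof is in Section V-B. The first steps of the staircase can be read from [8, Table I]:

| $\theta$ | $(1,\infty)$ | $(\frac12,1)$ | $(\frac25,\frac12)$ | $(\frac38,\frac25)$ | $(\frac4{11},\frac38)$ |
|---|---|---|---|---|---|
| Limit of $\mathcal I^\star$ and $\mathcal C^\star$ | $0$ | $\log2$ | $\log4$ | $\log6$ | $\log7$ |

By [7, Thms. 4 and 5], $M(1/4+\gamma)=\Theta(\gamma^{-3/2})$ as $\gamma\downarrow0$. The limit therefore grows as $\frac32\log(1/\gamma)+O(1)$ near the critical exponent.

**Remark 2.** The depth $q^{-m}$ suggested by the contraction coefficient is the depth at which the *last bit* disappears. All but a bounded number of bits are lost at about its fourth root.

**Remark 3 (Depth alone does not enforce invariance).** A threshold layer can send linearly independent inputs to any prescribed values of $V_1$. Our constructions therefore apply to any such sample after changing the first layer. For each $\theta<1/4$ there is $c>0$ such that any sample of at most $e^{cm}$ linearly independent inputs admits weights with $\varepsilon\to0$ in (2).

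### C. Light Dropout

The constant in part 1 of Theorem 2 is small. The next result shows that, under light dropout and at a smaller exponential depth, almost all of the width can carry information.

**Theorem 3 (Near-tightness of the per-layer bound).** There is a universal constant $c_0$ such that, for every $q\in(0,1)$ and every sequence $K\le e^{q^2m}$,

$$\liminf_{m\to\infty}\frac{\mathcal I^\star(m,K)}m\ge\log2-c_0\,q\log\frac eq . \tag{7}$$

Moreover, $\mathcal C^\star(m,K)\le m\,C_{\rm Z}(q)+O(1)$ whenever $K\ge m^2$.

The proof is in Section V-C. As $q\to0$, we have $C_{\rm Z}(q)=\log2-(\frac12+o(1))\,q\log(1/q)$. Hence, for $m^2\le K\le e^{q^2m}$, both $\mathcal I^\star$ and $\mathcal C^\star$ fall short of $m\log 2$ by $\Theta(mq\log(1/q))$, with universal constants. For comparison, one layer has $\mathcal C^\star(m,1)=m\log(2-q)$. Depth thus brings the encoder capacity down to the Shannon bound (3), after which the order of the loss stays the same for exponentially many layers.

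## IV. Encoders that Repair Dropout

### A. Repair Rules

A *rule* on $\{0,1\}^N$ consists of a head $i\in[N]$ and a body, which is a nonempty conjunction of literals $y_l$ or $1-y_l$. Given a list of rules, let $\Psi(y)\in\{0,1\}^N$ have ones exactly at the heads of the rules whose bodies are satisfied by $y$.

**Definition 3 (Repair).** A list of rules *$(t,t_0)$-repairs* a code $\mathcal S\subseteq\{0,1\}^N$ if $\mathcal S$ has distance greater than $t$, and $\Psi(y)\in\mathcal B_{t_0}(x)$ for all $x\in\mathcal S$ and $y\in\mathcal B_t(x)$.

**Lemma 2 (Repair under dropout).** Suppose that $J$ rules, each with at most $s$ literals, $(t,t_0)$-repair $\mathcal S$. Let $h,R$ be positive integers, and put

$$D=t-t_0-h+2,\qquad r=\Big\lceil\frac{N+J+1}{h\,p^{s+1}}\Big\rceil .$$

Assume $D\ge1$ and $m\ge RN+r(s+1)J$. Then there is a threshold stack of width $m$, with identical layers, and a set of $|\mathcal S|$ inputs that can be recovered from $U_K$ with error probability at most

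$$2K\,4^N q^{RD}. \tag{8}$$

The proof is in Appendix A. Each code bit is stored $R$ times, and at most $r(s+1)J$ further units evaluate the rules. These further units are wired so that dropping them can delay a repair but cannot cause a wrong one. As a result, their number need not grow with $R$, and they cost nothing in the exponent.

### B. Block Systems

Let $n=BL$. A *block system* is a list of eight partitions of $[n]$, each into $B$ blocks of size $L$. Two indices are *neighbors* if they share a block.

For $F\subseteq[n]$, let $\Gamma(F)$ be the number of the $8B$ blocks that meet $F$. Call $F$ *dense* if $\Gamma(F)<6|F|$, and call $E$ *sparse* if it has no dense subset. Let $\mathrm{Res}(E)$ consist of those $i\in E$ whose eight blocks each contain another element of $E$.

**Lemma 3 (Existence).** For $L\ge2$ and $B\ge5$, put $j_0=n/(1400L^2)$. There is a block system in which every set of size at most $j_0$ is sparse, and

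$$\sum_{F\text{ dense}}(1400L)^{-|F|}\le4\cdot2^{-j_0}. \tag{9}$$

The proof is in Appendix B.

**Lemma 4 (Neighbors).** If $E$ is sparse and $F\subseteq\mathrm{Res}(E)$, then at least $|F|$ elements of $E\setminus F$ have a neighbor in $F$. In particular, $|\mathrm{Res}(E)|\le|E|/2$.

*Proof.* Let $G$ consist of $F$ and its neighbors in $E$. Every block meeting $F$ contains at least two elements of $G$. Since $G$ is not dense, summing over blocks $b$ gives

$$2|G|\ge8|G|-\Gamma(G)=\sum_{b\cap G\ne\emptyset}\big(|b\cap G|-1\big)\ge\frac12\sum_{b\cap F\ne\emptyset}|b\cap G|\ge4|F| .$$

Thus $|G\setminus F|\ge|F|$. For the last claim take $F=\mathrm{Res}(E)$. ∎

## V. Proofs of the Theorems

### A. Proof of Theorem 1

For a nonempty $S\subseteq\{0,1\}^m$, define

$$\mathrm{def}(S)=|S|-\sum_u\max_{v\in S}W(u|v).$$

This is $|S|$ times the least average error probability of the code $S$. Lemma 5 in Appendix B provides a random map $\varphi$ with $\varphi(v)\sim W(\cdot|v)$ for every $v$, and

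$$\mathbb E|\varphi(S)|\le|S|-\tfrac12\mathrm{def}(S)\quad\text{for every }S. \tag{10}$$

Suppose that $M\ge0$ and $\kappa\in(0,1]$ satisfy

$$\mathrm{def}(S)\ge\kappa(|S|-M)\quad\text{for every }S. \tag{11}$$

We run the stack on all inputs at once. Realize each kernel from $U_{k-1}$ to $V_k$ as a random function, and each dropout step as a copy $\varphi_k$ of $\varphi$, all independent. Each input then has its correct output law.

Let $S_k$ be the set of values of $V_k$ reached from $\mathcal A$. Then $|S_1|\le2^m$, $|S_{k+1}|\le|\varphi_k(S_k)|$, and $\varphi_k$ is independent of $S_k$. By (10) and (11),

$$\mathbb E|\varphi_k(S_k)|-M\le(1-\kappa/2)\big(\mathbb E|S_k|-M\big).$$

Iterating gives

$$\sum_u\max_{x\in\mathcal A}Q_{U_K|X}(u|x)\le\sum_u\mathbb P\big(u\in\varphi_K(S_K)\big)=\mathbb E|\varphi_K(S_K)|\le M+2^me^{-\kappa K/2}.$$

Condition (11) holds with $M=M_{\rm e}(m,\varepsilon)$ and $\kappa=\varepsilon$, because every larger code has error probability above $\varepsilon$. This proves (6).

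For (5), choose a maximal family of disjoint pairs $\{v,v'\}\subseteq S$ with $\Delta(v,v')\le t$. The unpaired words form a code of distance greater than $t$, so there are at least $(|S|-M_{\rm d}(m,t))/2$ pairs. A common output of $v$ and $v'$ must vanish wherever they differ. Therefore

$$\sum_u\min\{W(u|v),W(u|v')\}=\min\{q^{|v\setminus v'|},q^{|v'\setminus v|}\}\ge q^t .$$

The maximum over $S$ is at most the sum of the maxima over the pairs and the unpaired words. So each pair contributes at least $q^t$ to $\mathrm{def}(S)$, and (11) holds with $M=M_{\rm d}(m,t)$ and $\kappa=q^t/2$. ∎

### B. Proof of Theorem 2

**Part 3.** Choose $\theta'\in(1/4,\theta)$ with $M(\theta')=M(\theta)$, and let $t=\lfloor\theta'm\rfloor$. Then $M_{\rm d}(m,t)\le M(\theta)$, and $Kq^t$ grows exponentially. By (5), $e^{\mathcal C_e}\le M(\theta)+o(1)$.

For the lower bound assume $M(\theta)\ge2$. Fix a code $\mathcal S$ of this size, with length $N$ and distance $t+1>\theta N$. For each $x\in\mathcal S$, each $y\in\mathcal B_t(x)$ and each $i$ with $x_i=1$, take the rule with head $i$ whose body is satisfied only by $y$. These rules $(t,0)$-repair $\mathcal S$.

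Apply Lemma 2 with $h=1$, so that $D=t+1$. All parameters except $R$ are constants, and we may take $R=m/N-O(1)$. The bound (8) becomes $O(q^{m((t+1)/N-\theta)})=o(1)$. Now use (4).

**Part 2.** Let $u=\lceil\log(4m)/\log(1/q)\rceil$ and $t=\lfloor m/4\rfloor-u$. Then $Kq^t\ge4m$, so (5) gives $e^{\mathcal C_e}\le M_{\rm d}(m,t)+1$.

Split a code of distance greater than $t$ according to its first $4u+4$ coordinates. After deleting these coordinates, each part has length $m'=m-4u-4$ and distance at least $m'/4+1$. Lemma 1 with $\gamma=1/m'$ yields

$$M_{\rm d}(m,t)\le2^{4u+4}(m+1)^2=m^{O(1)}.$$

For the lower bound, encode $z\in\mathbb F_2^\nu$ as

$$x_{a,c}=\mathbb 1[\langle a,z\rangle=c],\qquad a\in\mathbb F_2^\nu\setminus\{0\},\quad c\in\mathbb F_2 .$$

This code has length $N=2^{\nu+1}-2$ and distance $2^{\nu-1}=(N+2)/4$. Put $t=2^{\nu-1}-1$ and take the rules

$$y_{a,c}\Rightarrow(a,c),\qquad\quad y_{a,c}\wedge y_{a',c'}\Rightarrow(a+a',c+c')\quad(a\ne a').$$

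For $y\le x$, these rules give $\Psi(y)\le x$. If $y\in\mathcal B_t(x)$, the vectors $a$ with a surviving one, together with $0$, make up more than half of $\mathbb F_2^\nu$. Every vector is then a sum of two of them, so $\Psi(y)=x$.

Apply Lemma 2 with $t_0=0$, $h=1$, $s=2$ and $J\le N^2$. Then $D=(N+2)/4$ and $r(s+1)J=O(N^4)$. Choose $\nu$ so that $N=\Theta(m^{1/6})$, and take $R$ as large as possible. This gives

$$RD\ge\big(m-O(N^4)\big)\Big(\frac14+\frac1{2N}\Big)=\frac m4+\Omega(m^{5/6}).$$

Hence (8) tends to zero, and (4) gives $\mathcal I^\star\ge(\frac16-o(1))\log m$.

**Part 1.** Only the lower bound needs proof. Fix $\gamma>0$ with $\theta<1/4-3\gamma$. We construct a code of positive rate whose repair rules have bounded length.

*The code.* Take a block system from Lemma 3 with $L=16$, and put $\delta=1/(1400\cdot16^2)$. Let $\mathcal Z\subseteq\mathbb F_2^n$ consist of the words with even parity on all $n/2$ blocks. Then $|\mathcal Z|\ge2^{n/2}$.

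Let $\nu=\lceil2/(\gamma\delta)\rceil$. Given permutations $\pi_1,\dots,\pi_\nu$ of $[n]$, call $(\pi_1(\omega),\dots,\pi_\nu(\omega))$ the *window* of $\omega\in[n]$. We can choose the permutations so that any set of at least $\gamma n$ windows covers all but at most $\delta n$ indices. Indeed, under random permutations, a given set of at least $\gamma n$ windows misses a given set of at least $\delta n$ indices with probability at most $(1-\delta)^{\gamma n\nu}\le e^{-2n}$. There are at most $4^n$ such pairs of sets.

Write $z_{[\omega]}$ for the restriction of $z$ to the window of $\omega$. Encode $z\in\mathcal Z$ as

$$x_{\omega,a,c}=\mathbb 1[\langle a,z_{[\omega]}\rangle=c],\qquad \omega\in[n],\quad a\in\mathbb F_2^\nu,\quad c\in\mathbb F_2 .$$

The length is $N=2^{\nu+1}n$. Put $t=\lfloor(1-\gamma)N/4\rfloor$.

*The rules.* Let $T=\lceil\log_2(\nu/\gamma)\rceil$. Process $y\in\mathcal B_t(x)$ in three steps.

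1. Recover $z_{[\omega]}$ for every $\omega$ whose surviving vectors $a$ span $\mathbb F_2^\nu$.
2. In each of $T$ parallel rounds, recover by parity every bit of $z$ that is the only unknown bit in some block.
3. Output $x_{\omega,a,c}$ on every window whose bits are all known, and zero elsewhere.

Each window has $2^\nu$ ones in $x$, and at most $(1-\gamma)n$ windows lose half of them or more. In every other window, more than half of the vectors $a$ survive, so they span. After step 1, the unknown bits therefore form a set of size at most $\delta n$, which is sparse.

By Lemma 4, each round of step 2 at least halves this set. Running the rounds to completion would determine $z$, so the code has $|\mathcal Z|$ words and distance greater than $t$. After $T$ rounds, at most $\nu2^{-T}n\le\gamma n$ windows contain an unknown bit. The output thus lies in $\mathcal B_{t_0}(x)$ with $t_0=\lfloor\gamma N\rfloor$.

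Each output coordinate depends on a fixed set of at most $s=\nu^2\,128^T\,2^{\nu+1}$ coordinates of $y$. Take one rule for each pattern on that set which produces a one. This gives $J\le2^sN$ rules that $(t,t_0)$-repair the code, with $s$ independent of $n$.

*The parameters.* Apply Lemma 2 with $h=\lceil\gamma N\rceil$. Then $D\ge(1/4-3\gamma)N$. Also $r$ is bounded, so $r(s+1)J\le\Lambda N$ for a constant $\Lambda=\Lambda(\gamma,q)$. Choose a constant $R$ such that

$$R(1/4-3\gamma)-\theta(R+\Lambda)\ge2/\log(1/q).$$

Let $n$ be the largest multiple of $16$ with $(R+\Lambda)N\le m$. Then $m=(R+\Lambda)N+O(1)$, and (8) is $O((4/e^2)^N)=o(1)$. By (4), $\mathcal I^\star\ge(\frac12-o(1))\,n\log2=\Omega(m)$. ∎

### C. Proof of Theorem 3

For the upper bound, take $\varepsilon=2/m$ in (6). If $K\ge m^2$, then $e^{\mathcal C_e}\le M_{\rm e}(m,\varepsilon)+1$. Fano's inequality gives $(1-\varepsilon)\log M_{\rm e}(m,\varepsilon)\le mC_{\rm Z}(q)+\log2$, and the claim follows.

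For (7), put $\alpha=512q$ and $L=\lfloor10^{-4}/\alpha\rfloor$. We may assume $L\ge2$, since otherwise (7) is trivial for a large enough $c_0$. Use $n=L\lfloor m/L\rfloor$ units, set the remaining units to zero, and take a block system from Lemma 3.

*The code.* Number the positions inside each block by $1,\dots,L$. For each block, consider the three integer sums

$$\sum_jx_j,\qquad\sum_jj\,x_j,\qquad\sum_jj^2x_j .$$

Each takes at most $L^4$ values, and there are $8n/L$ blocks. So there is a set $\mathcal S\subseteq\{0,1\}^n$ on which all these sums are constant, with

$$\log|\mathcal S|\ge n\Big(\log2-\frac{96\log L}L\Big)\ge n\Big(\log2-c_0\,q\log\frac eq\Big). \tag{12}$$

*The layers.* The input is $U_0=x\in\mathcal S$. The layers use the eight partitions in cyclic order. On input $y$, the unit at position $i$ of a block of the current partition outputs

$$\mathbb 1\Big[(L^3+1)\,y_i+\sum_{j=1}^L\big(1-(j-i)^2\big)(x_j-y_j)\ge1\Big]. \tag{13}$$

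The quantity $\sum_j(1-(j-i)^2)x_j$ is a combination of the three sums, so it is constant on $\mathcal S$. Thus (13) is a fixed threshold function of $y$.

Suppose $y\le x$, and call $j$ an *error* if $y_j<x_j$. The coefficient $1-(j-i)^2$ equals one at $j=i$ and lies in $[-L^2,0]$ elsewhere. This has three consequences:

- if $y_i=1$, the output is one;
- if $x_i=0$, the output is zero;
- if $i$ is the only error in its block, the output is one.

So $U_k\le x$ for all $k$, and new errors come only from dropout.

*A dominating process.* Group the layers into epochs of eight. Let $O_\tau$ be the set of units dropped at least once in epoch $\tau$. Each unit belongs to $O_\tau$ independently, with probability at most $8q=\alpha/64$. Define

$$S_1=\emptyset,\qquad E_\tau=S_\tau\cup O_\tau,\qquad S_{\tau+1}=O_\tau\cup\mathrm{Res}(E_\tau).$$

By induction, the errors entering epoch $\tau$ lie in $S_\tau$, and all errors during that epoch lie in $E_\tau$. Indeed, an error outside $O_\tau$ that remains at the end was present throughout the epoch. It therefore shared each of its eight blocks with another error, and belongs to $\mathrm{Res}(E_\tau)$.

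The typical size of $E_\tau$ is of order $qn$, while Lemma 3 guarantees sparseness only up to order $q^2n$. We bridge this gap by bounding the probability that $E_\tau$ contains any given set.

*Inclusion probabilities.* Let $\mathcal G_\tau$ be the event that $E_1,\dots,E_\tau$ are all sparse, with $\mathcal G_0$ the sure event. We claim that, for every $F\subseteq[n]$,

$$\mathbb P(F\subseteq S_\tau,\ \mathcal G_{\tau-1})\le\alpha^{|F|}. \tag{14}$$

This holds for $\tau=1$. Assume it for $\tau$. Since $O_\tau$ is independent of the past, summing over the possible sets $F\cap O_\tau$ gives

$$\mathbb P(F\subseteq E_\tau,\ \mathcal G_{\tau-1})\le(\alpha+\alpha/64)^{|F|}\le(2\alpha)^{|F|}. \tag{15}$$

Let $f=|F|\ge1$, and suppose that $\mathcal G_\tau$ holds and $F\subseteq S_{\tau+1}$. Then $F\subseteq E_\tau$, and $F'=F\setminus O_\tau$ lies in $S_\tau\cap\mathrm{Res}(E_\tau)$. There are two cases.

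If $|F'|\le2f/3$, sum over the possible sets $F'$ and use (14). This case has probability at most

$$2^f\alpha^f\,64^{-f/3}=(\alpha/2)^f .$$

If $|F'|>2f/3$, Lemma 4 gives at least $|F'|$ neighbors of $F'$ in $E_\tau\setminus F'$. Fewer than $f/3$ of them lie in $F$. So $E_\tau$ contains $F$ and $w=\lceil f/3\rceil$ further indices, chosen among the at most $8Lf$ neighbors of $F$. By (15), this case has probability at most

$$\binom{8Lf}{w}(2\alpha)^{f+w}\le(2\alpha)^f(48eL\alpha)^w\le(2\alpha)^f\,64^{-f/3}=(\alpha/2)^f ,$$

where we used $L\alpha\le10^{-4}$. The two cases sum to at most $\alpha^f$, which proves (14) for $\tau+1$.

*Conclusion.* Since $2\alpha\le1/(1400L)$, inequalities (15) and (9) give

$$\mathbb P(\mathcal G_{\tau-1}\setminus\mathcal G_\tau)\le4\cdot2^{-n/(1400L^2)}\le4\cdot2^{-2q^2n}.$$

There are at most $e^{q^2m}$ epochs, $n\ge m-L$, and $2\log2>1$. Hence the error set of $U_K$ is sparse with probability $1-o(1)$.

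In that event, a decoder can continue applying the layers without dropout. By Lemma 4, each epoch at least halves the number of errors, so $x$ is recovered. Now (4) and (12) give (7). ∎

## VI. Summary and Further Observations

At depth $q^{-\theta m}$ with $\theta<1/4$, no bound in terms of width, depth and dropout rate can improve the per-layer estimate (3) by more than a constant factor. For $\theta>1/4$, both the IC and the encoder capacity are bounded independently of the width, and their limits are given by codes for the Z-channel. Any stronger compression observed at practical depths must therefore come from the weights, the data or the training procedure.

We have not optimized the constants, and $c_0$ is large. Theorem 2 does not determine the information per unit for $\theta<1/4$, the coefficient of $\log m$ at $\theta=1/4$, or the behavior at the jumps of $M$. It also remains open whether logistic stacks of growing depth can attain $C_{\rm Z}(q)$ nats per unit.

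## Appendix A: Proof of Lemma 2

*The layer.* Each coordinate $i\in[N]$ has a *group* of $R$ data units. Each rule has $r$ *trials*. A trial consists of one literal unit for each literal of the body, and one conjunction unit. Units read the preceding layer as follows.

- A literal unit computes the OR of the corresponding group, or its negation for a negative literal.
- A conjunction unit computes the AND of the literal units of its trial.
- A data unit of group $i$ computes the OR of group $i$ and of all conjunction units of rules with head $i$.

These are threshold functions. Unused units output zero. The input for $x\in\mathcal S$ has value $x_i$ throughout group $i$, and zero outside the groups.

Let $y^k\in\{0,1\}^N$ list the ORs of the groups in $U_k$, so that $y^0=x$. Since the balls are disjoint, it suffices to bound the probability that $y^k\notin\mathcal B_t(x)$ for some $k\le K$.

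*Bad times.* For $l\ge3$, call a trial *intact at time $l$* if its literal units are retained in layer $l-2$ and its conjunction unit is retained in layer $l-1$. Call a rule *blocked* if none of its trials is intact.

Before dropout, group $i$ of layer $l$ is on exactly when $y_i^{l-1}=1$, or some unblocked rule with head $i$ is satisfied by $y^{l-3}$. No rule acts in layers 1 and 2.

Call a time $l\ge3$ *bad* if at least $h$ rules are blocked, and *good* otherwise. A time is bad with probability at most

$$\binom Jh(1-p^{s+1})^{rh}\le2^Je^{-(N+J+1)}\le2^{-N-1}.$$

Different times involve disjoint dropout variables. These events are therefore independent of each other and of the dropout of the data units.

*The first failure.* Let $a_l$ be the number of groups whose $R$ units are all dropped in layer $l$. Suppose $k$ is the first time with $y^k\notin\mathcal B_t(x)$. All rules acting up to time $k$ were evaluated on points of $\mathcal B_t(x)$, so $y^k\le x$. Hence $|x|-|y^k|\ge t+1$.

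If $l\le k$ is the last good time, the repair property gives

$$|x|-|y^k|\le t_0+(h-1)+a_l+\dots+a_k ,$$

so $a_l+\dots+a_k\ge D$. If there is no good time up to $k$, then $a_1+\dots+a_k\ge t+1\ge D$.

In either case there is $w\ge0$ such that the last $w$ times up to $k$ are bad, and at least $D$ groups are dropped entirely within the last $w+2$ layers up to $k$, counted with multiplicity. A union bound over these group-layer pairs shows that the first failure occurs at $k$ with probability at most

$$\sum_{w\ge0}2^{-(N+1)w}\,2^{N(w+2)}\,q^{RD}=2\cdot4^Nq^{RD}.$$

Summing over $k\le K$ proves (8). ∎

## Appendix B: Auxiliary Results

*Proof of Lemma 3.* Choose the eight partitions independently and uniformly. Fix $F$ with $|F|=j\ge1$, and reveal its $8j$ block assignments one at a time. Given the past, an assignment falls in an already occupied block with probability at most $j/B$. If $F$ is dense, this happens at least $2j+1$ times. The expected number $d_j$ of dense sets of size $j$ therefore satisfies

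$$d_j\le\Big(\frac{en}j\Big)^j2^{8j}\Big(\frac jB\Big)^{2j+1}\le\Big(\frac{700Lj}B\Big)^j\frac jB .$$

Since $j_0=B/(1400L)$, we obtain $\sum_{j\le j_0}d_j\le\sum_{j\ge1}2^{-j}j/B=2/B<1/2$.

Also, $d_j\le(700L)^j$ for every $j$. This follows from the display when $j\le B$, and from $\binom nj\le(eL)^j$ when $j>B$. So the sets of size greater than $j_0$ contribute at most $2\cdot2^{-j_0}$ to (9) in expectation. By Markov's inequality, their contribution exceeds $4\cdot2^{-j_0}$ with probability at most $1/2$. Both required properties thus hold with positive probability. ∎

The next lemma uses the coupling of [17].

**Lemma 5 (Simultaneous coupling).** There is a random map $\varphi$ on $\{0,1\}^m$ with $\varphi(v)\sim W(\cdot|v)$ for every $v$, which satisfies (10).

*Proof.* Let $(T_u)$ be independent standard exponential variables, and put

$$\varphi(v)=\arg\min_{u:\,W(u|v)>0}\ \frac{T_u}{W(u|v)} .$$

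If $W(u|v')\ge W(u|v)>0$, integrating over $T_u$ gives

$$\mathbb P\big(\varphi(v)=\varphi(v')=u\big)=\Bigg(\sum_{u'}\max\Big\{\frac{W(u'|v)}{W(u|v)},\frac{W(u'|v')}{W(u|v')}\Big\}\Bigg)^{-1}\ge\frac{W(u|v)}2 . \tag{16}$$

For $v'=v$, the equality shows that $\varphi(v)$ has the required law.

Fix $S$, and let $\psi(u)\in S$ maximize $W(u|\cdot)$ over $S$. Call $v\in S$ *absorbed* if, for $u=\varphi(v)$, we have $\psi(u)\ne v$ and $\varphi(\psi(u))=u$. In that case $\psi(u)$ has the same image as $v$ and is not itself absorbed. Deleting all absorbed words therefore leaves $\varphi(S)$ unchanged. By (16), the expected number of absorbed words is at least

$$\frac12\sum_u\ \sum_{v\in S\setminus\{\psi(u)\}}W(u|v)=\frac12\,\mathrm{def}(S).$$

This proves (10). ∎
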